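\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathbf d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{EV Charging under Prices with Memory: An Exact Zames--Falb Threshold between Turnpikes and Cycles in Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
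\maketitle

\begin{abstract}
We study mean field charging games in which a scalar price is an exponentially stable linear filter of the past average load. The agents have bounded charging rates and exponentially fading memory, and their costs need not be quadratic or convex. We attach a threshold $c_*$ to the filter by means of Zames--Falb multipliers. If the elasticity of the population is below $1/c_*$, every equilibrium satisfies an integral turnpike estimate that is uniform in the horizon. For almost every base price, the estimate is exponential away from boundedly many transitions. The threshold is exact when the filter has nonzero first moment: for every charging cost coefficient $c<c_*$, we construct a noiseless convex population with elasticity at most $1/c$ and a periodic equilibrium. The sticky price has $c_*=0$ for either sign and any strength of the feedback, so its turnpike property needs no monotonicity or smallness. We also find the corresponding threshold for convex populations that cooperate.
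\end{abstract}

\section{Introduction}

A large fleet of electric vehicles (EVs) that follows a price signal closes a feedback loop with the grid. The vehicles plan against future prices, while the price reacts to their past load through averaging, inertia and delay. Such a loop can produce volatility with no outside cause \citep{RDM12}. An operator knows the pricing rule but knows little about the costs of the users. It is therefore natural to ask which pricing rules make every population settle down.

Mean field games (MFGs), introduced by \citet{HMC06} and \citet{LL07}, are a standard model of this loop; see \citet{MCH13} and \citet{AGM26} for charging. The sticky price of \citet{FK87} was studied in an MFG by \citet{WH19}. Our starting point is \citet{BLW25}, who construct approximate Nash and socially optimal charging strategies for linear-quadratic vehicles under a sticky price. They fix the horizon and control the product of price and demand by the Positive Real Lemma. This suggests that the behavior of the game is governed by a frequency condition on the price. We identify the exact condition for long horizons, and it is much weaker than positive realness.

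The turnpike property says that equilibria on a long horizon stay near a stationary equilibrium most of the time. Global estimates of this kind are known under Lasry--Lions monotonicity \citep{CLLP13,CP19}, under displacement monotonicity \citep{CM24}, and for small interactions or small violations of monotonicity \citep{CP21,CCDE24}. There are also local estimates near stable stationary states \citep{GKM26}. Without such hypotheses periodic equilibria can occur \citep{C19}. \citet{H26} excludes them without monotonicity in discounted potential games, by a Lyapunov function. Our coupling is a causal convolution, which is not symmetric, so the game has no such potential structure.

The multipliers that we use go back to \citet{O67} and \citet{ZF68}, who treat a linear system in feedback with a static monotone function. For that problem their test is not necessary \citep{K26}. It becomes necessary for a class of operators defined by multiplier inequalities \citep{KS21}, and in discrete time when the linear system may be replaced by many copies of itself \citep{KS22}. Dual certificates for the absence of a multiplier appear in \citet{J96} and \citet{ZCH20}, and \citet{SC20} turn single-frequency certificates into periodic orbits. From these works we borrow the use of duality, and from \citet{KS22} the idea of lifting a certificate to the orbit of its time shifts. In our problem the nonlinearity is the response of forward-looking agents, so it is neither static nor causal. A counterexample must be an actual control problem, coupled to one scalar price in continuous time.

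We prove three results. They concern exponentially stable price filters, and populations with bounded rates and exponentially fading memory.

First, if the elasticity $\mathcal E$ of the population satisfies $\mathcal Ec_*<1$, then all equilibria obey a turnpike estimate (Theorem~\ref{thm:turnpike}). There may be several stationary equilibria, and the estimate is exponential when they are nondegenerate. The reason is that demand is the gradient of a concave functional of the price path, and this functional is invariant under time shifts. The sticky price has $c_*=0$, so the estimate holds for arbitrarily strong non-monotone feedback (Corollary~\ref{cor:sticky}). We know of no earlier global turnpike estimate in that regime.

Second, the threshold is exact if the filter has nonzero first moment. For every $c\in(0,c_*)$, some convex population with elasticity at most $1/c$ has a periodic equilibrium (Theorem~\ref{thm:cycle}). This population is noiseless, and the dimension of its state depends on the filter and on $c$. Such cycles occur even for filters under which no unconstrained linear-quadratic population can cycle.

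Third, for convex populations that cooperate, the exact threshold is given by a positive real condition (Theorem~\ref{thm:social}). For the price of \citet{BLW25} it equals $2$. Below that value a social optimum can keep oscillating, although every non-cooperative equilibrium has the turnpike property.

Section~2 sets up the model and defines $c_*$. Sections~3 and~4 treat the non-cooperative and cooperative games. Section~5 gives examples, and Section~6 concludes. Lemmas are proved in Appendix~A and propositions in Appendix~B.

\section{The Model and the Threshold}

Each agent draws power $v_t$, with $|v_t|\le\bar v$, and pays $P_tv_t$ per unit time on $[0,T]$. The price depends on the average load $Q$ through
\begin{equation}\label{price}
P_t=\beta+(k*Q)(t)=\beta+\int_\R k(r)Q_{t-r}\,dr .
\end{equation}
The load before time $0$ is a given measurable function bounded by $\bar v$, called the \emph{history}. We set $Q=0$ after $T$. The sticky price
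\begin{equation}\label{sticky}
dP_t=\alpha(\beta+\kappa Q_t-P_t)\,dt,\qquad\alpha>0,\quad\kappa\in\R,
\end{equation}
corresponds to $k(r)=\kappa\alpha e^{-\alpha r}1_{r>0}$, with the initial price encoded by a constant history. \citet{BLW25} take $\kappa=-1$.

\medskip\noindent\textbf{Assumption $\boldsymbol{(A_1)}$:} The kernel $k$ is integrable, vanishes on $(-\infty,0)$, and has bounded variation, with $\int e^{\lambda|r|}|dk|(r)<\infty$ for some $\lambda>0$.
\medskip

It follows that $|k(r)|\le Ce^{-\lambda|r|}$, and that all prices \eqref{price} are uniformly bounded and uniformly Lipschitz. We write
\[
\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt,\qquad G=\hat k,\qquad\Lambda(\omega)=-\frac{\im G(\omega)}{\omega},\qquad\Lambda(0)=\int rk(r)\,dr .
\]
The function $\Lambda$ is bounded and continuous, and
\begin{equation}\label{Gbound}
|\omega G(\omega)|+|G(\omega)-G(0)|\le C\min\{|\omega|,1\}.
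\end{equation}
The shift is $\tau_sf=f(\cdot+s)$. Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\R)$. The constants $C$ and $\delta>0$ may change from line to line. They never depend on the horizon, the history or the equilibrium.

A \emph{fleet} is described by a set of plans for each horizon $T$. A plan $v$ has an expected private cost $\mathcal C_T(v)$, a mean load $Q^v:[0,T]\to[-\bar v,\bar v]$, and state laws $m_t^v$ in a complete metric space with distance $\dd$. The load and the laws are measurable in time.

\begin{definition}
A \emph{best response} to $P\in C[0,T]$ is a plan that minimizes $\mathcal C_T(v)+\int_0^TP_tQ^v_t\,dt$. A \emph{mean field equilibrium} is a plan $v$ that is a best response to the price \eqref{price} generated by $Q^v$.
\end{definition}

Our only structural hypothesis says that the agents' technology does not change with time, and that distant prices and boundary data have exponentially small influence.

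\medskip\noindent\textbf{Assumption $\boldsymbol{(A_2)}$:} Best responses exist and have continuous mean loads. There are $\lambda>0$, a positive measure $\gamma$ with $\int e^{\lambda|r|}\gamma(dr)<\infty$, and constants $C_R$ with the following property. Let $(Q,m)$ and $(Q',m')$ come from best responses to $P\in C[0,T]$ and $P'\in C[0,T']$, both bounded by $R$. If $[t-h,t+h]\subset[0,T]$ and $[t'-h,t'+h]\subset[0,T']$, then
\[
|Q_t-Q'_{t'}|^2+\dd(m_t,m'_{t'})^2\le\int_{[-h,h]}|P_{t+r}-P'_{t'+r}|^2\gamma(dr)+C_Re^{-\lambda h}.
\]

This is a property of one agent facing a given price. It does not involve $k$, and $\gamma$ may be arbitrarily large. We use the same $\lambda$ in both assumptions. Two standard classes satisfy $(A_2)$.

A \emph{convex fleet with parameter $c>0$} has state $X\in\R^n$, adapted controls $v$ with values in a compact interval $U\subset[-\bar v,\bar v]$, and
\[
dX_t=(AX_t+Bv_t)\,dt+\Sigma\,dW_t,\qquad\mathcal C_T(v)=\E\Big[\int_0^T\Big(\ell(X_t)+\frac c2v_t^2\Big)dt+\Psi(X_T)\Big].
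\]
Here $A$ is Hurwitz, $\Sigma$ is arbitrary, $X_0$ is square integrable, and $\ell,\Psi$ are convex with Lipschitz gradients. We take $Q_t^v=\E v_t$ and the $2$-Wasserstein distance. The vehicle of \citet{BLW25} belongs to this class once it is given a rate limit and any positive self-discharge.

A \emph{diffusive fleet} has state $X$ in the torus $\mathbb T^n$, adapted controls $u$ with values in a compact convex set $U\subset\R^d$, and
\[
dX_t=\big(b_0(X_t)+b_1(X_t)u_t\big)dt+\sigma\,dW_t,\qquad v_t=q_0(X_t)+q_1(X_t)\cdot u_t,
\]
with $\sigma>0$. The running cost is $\ell(x)+\frac12|u|^2$ and the terminal cost is $\Psi(x)$. All coefficients are smooth and otherwise arbitrary. We take $Q^v_t=\E v_t$ and the total variation distance.

Under $(A_2)$, demand can be defined on the whole line. For $P\in C_b(\R)$, take a best response to $P$ on $[-n,n]$, identified with $[0,2n]$. By $(A_2)$, its load and law at time $t$ converge as $n\to\infty$. We call the limits $\D[P](t)$ and $\M[P](t)$. Again by $(A_2)$, these maps commute with shifts, and
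\begin{equation}\label{lip}
|\D[P](t)-\D[P'](t)|^2+\dd(\M[P](t),\M[P'](t))^2\le\int|P_{t+r}-P'_{t+r}|^2\gamma(dr).
\end{equation}
If $|P|\le R$, every best response to $P$ on $[0,T]$ satisfies
\begin{equation}\label{edge}
|Q_t-\D[P](t)|^2+\dd(m_t,\M[P](t))^2\le C_Re^{-\lambda\min\{t,T-t\}}.
\end{equation}
The \emph{elasticity} $\mathcal E$ is the least constant with $\|\D[P]-\D[P']\|\le\mathcal E\|P-P'\|$ whenever $P-P'$ has compact support. By \eqref{lip}, it is at most $\gamma(\R)^{1/2}$.

\begin{proposition}\label{prop:fleets}
Convex fleets and diffusive fleets satisfy $(A_2)$, and under $(A_1)$ they have an equilibrium on every horizon. A convex fleet with parameter $c$ has $\mathcal E\le1/c$. Its best responses on a common horizon satisfy
\begin{equation}\label{coco}
c\int_0^T|Q_t-Q'_t|^2dt\le-\int_0^T(P_t-P'_t)(Q_t-Q'_t)\,dt .
\end{equation}
\end{proposition}

\begin{remark}
Suppose that $N$ agents of either class use independent copies of an equilibrium plan. The resulting price differs from $P_t$ by $O(N^{-1/2})$ in root mean square, and one agent can move it by $O(1/N)$. Hence the profile is an $\epsilon$-Nash equilibrium in the sense of \citet{BLW25}, with $\epsilon_N\le CT/\sqrt N$.
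\end{remark}

For a constant price $p$, write $D(p)=\D[p]$ and $\bar m(p)=\M[p]$. Both are Lipschitz in $p$. A \emph{stationary price} is a zero of
\[
F(p)=p-\beta-G(0)D(p).
\]
The stationary prices form a nonempty compact set, since $D$ is bounded. A stationary price $p$ is \emph{nondegenerate} if $\liminf_{x\to p}|F(x)|/|x-p|>0$. For almost every $\beta$, all stationary prices are nondegenerate. Indeed, the Lipschitz map $p\mapsto p-G(0)D(p)$ sends the set where its derivative vanishes or fails to exist to a null set.

\begin{definition}\label{def:mult}
A \emph{multiplier at level $c>0$} is a probability measure $\mu$ on $\R$ with finite first moment such that, for some $\delta>0$,
\begin{equation}\label{ZF}
\re\big[(1-\hat\mu(\omega))(c+G(\omega))\big]\ge\delta\,\frac{\omega^2}{1+\omega^2}\qquad\text{for all }\omega\in\R .
\end{equation}
The threshold $c_*=c_*(k)$ is the infimum of the levels at which a multiplier exists.
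\end{definition}

The function $1-\hat\mu$ is a Zames--Falb multiplier that vanishes at frequency zero. This leaves room for several stationary prices. Since $\re(1-\hat\mu)\ge0$, a multiplier exists at every level above $c_*$. The density $\frac12e^{-|s|}$ gives $1-\hat\mu=\omega^2/(1+\omega^2)$, and hence the positive real bound
\begin{equation}\label{PR}
0\le c_*\le\sup_\omega\big(-\re G(\omega)\big).
\end{equation}

\section{The Non-cooperative Game}

We show that $c_*$ separates turnpikes from cycles. The argument has four steps.
\begin{enumerate}
\item Compare a price path with its shifts, which gives a quadratic inequality for the demand.
\item Average this inequality with a multiplier, which gives an estimate on the whole line.
\item Localize that estimate to an equilibrium on $[0,T]$.
\item If there is no multiplier, find a periodic load that satisfies all the shift inequalities, and build an agent for whom this load is optimal.
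\end{enumerate}

\begin{theorem}\label{thm:turnpike}
Assume $(A_1)$, $(A_2)$ and $\mathcal Ec_*<1$. Let $(P,Q,m)$ come from any mean field equilibrium, with any horizon $T$ and any history.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{integral}
\int_0^T\Big(|\dot P_t|^2+|F(P_t)|^2+|Q_t-D(P_t)|^2+\dd(m_t,\bar m(P_t))^2\Big)dt\le C .
\end{equation}
\item[(ii)] Suppose that all stationary prices are nondegenerate, as holds for almost every $\beta$. Then there are times $0=t_0<\dots<t_n=T$, with $n\le C$, and stationary prices $p_1,\dots,p_n$ such that on $[t_{j-1},t_j]$
\begin{equation}\label{expo}
|P_t-p_j|+|Q_t-D(p_j)|+\dd(m_t,\bar m(p_j))\le C\big(e^{-\theta(t-t_{j-1})}+e^{-\theta(t_j-t)}\big).
\end{equation}
If moreover the stationary price is unique, one can take $n=1$.
\end{enumerate}
The constants $C$ and $\theta>0$ depend only on the fleet, $k$, $\beta$ and $\bar v$.
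\end{theorem}

The proof uses three lemmas. Fix a stationary price $p$ and put $\mathcal Nz=\D[p+z]-D(p)$.

\begin{lemma}\label{lem:shift}
Let $c>0$ with $c\mathcal E\le1$. For $z\in C_c(\R)$ and $q=\mathcal Nz$,
\[
\langle z+cq,\,q-\tau_sq\rangle\le0\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{lemma}\label{lem:global}
Assume $\mathcal Ec_*<1$. For $z\in C_c(\R)$, $q=\mathcal Nz$ and $f=z-k*q$,
\[
\|dk*q\|+\|F(p+z)\|+\|\D[p+z]-D(p+z)\|+\|\dd(\M[p+z],\bar m(p+z))\|\le C\|f\| .
\]
Here $F$, $D$ and $\bar m$ are applied pointwise in time.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $y\in C_b(\R)$ and $g=y-k*\mathcal Ny$. Then
\begin{equation}\label{point}
y_t^2\le2g_t^2+C\int_\R e^{-\lambda|t-r|}y_r^2\,dr .
\end{equation}
For $a\le b$, let $z_t=y_t\min\{1,\dist(t,\R\setminus[a,b])\}$. Then
\begin{equation}\label{cut}
\|z-k*\mathcal Nz\|^2\le C\int_a^bg_t^2\,dt+C\int_\R\big(e^{-\lambda|r-a|}+e^{-\lambda|r-b|}\big)y_r^2\,dr .
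\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Define $P$ on all of $\R$ by \eqref{price}, and let $d(t)=\dist(t,\R\setminus[0,T])$. Call a function \emph{small} if it is bounded by $Ce^{-\lambda d(t)/2}$ on $\R$. Small functions are bounded in $L^2(0,T)$. Convolution with $k$ or $dk$ preserves smallness, because $d$ is $1$-Lipschitz.

By \eqref{edge}, $Q-\D[P]$ is small. For any stationary price $p$, the function $y=P-p$ satisfies
\[
y-k*\mathcal Ny=k*(Q-\D[P])=:g,
\]
so $g$ is small.

(i) Apply Lemma~\ref{lem:local} with $[a,b]=[0,T]$. The right side of \eqref{cut} is at most $C$, so the four norms in Lemma~\ref{lem:global} are at most $C$. The function $y-z$ is small. By \eqref{lip} and \eqref{edge}, so is $Q-D(p)-q$, and $\dd(m_t,\M[p+z](t))$ obeys the same bound on $[0,T]$. Since $dk$ has total mass zero,
\[
\dot P-dk*q=dk*(Q-D(p)-q)
\]
is small too. As $F$, $D$ and $\bar m$ are Lipschitz, \eqref{integral} follows.

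(ii) First consider an interval $I\subset[0,T]$ on which $|F(P_t)|\ge\delta|P_t-p|$. Let $[a,b]\subset I$. We use Lemmas~\ref{lem:global} and~\ref{lem:local} on $[a+1,b-1]$, where $z=y$. The last term of \eqref{cut} controls $y$ on the rest of $[a,b]$. Thus
\begin{equation}\label{cacc}
\int_a^by_t^2\,dt\le C_1\int_a^bg_t^2\,dt+C_1\int_\R\big(e^{-\lambda|r-a|}+e^{-\lambda|r-b|}\big)y_r^2\,dr .
\end{equation}
We finish with a hole-filling argument. Fix $t\in I$ and $0<\vartheta\le\lambda/2$, and set
\[
\Delta=\dist(t,\partial I),\qquad H=\int_\R e^{-\vartheta|r-t|}y_r^2\,dr .
\]
Take $[a,b]=[t-h,t+h]$ in \eqref{cacc}, multiply by $\vartheta e^{-\vartheta h}$, and integrate over $h\in[0,\Delta]$. Since $y$ is bounded, the left side is
\[
\int_{|r-t|\le\Delta}\big(e^{-\vartheta|r-t|}-e^{-\vartheta\Delta}\big)y_r^2\,dr\ge H-C_\vartheta(1+\Delta)e^{-\vartheta\Delta}.
\]
The first term on the right is at most $Ce^{-\vartheta\Delta}$, because $g_r^2\le Ce^{-\lambda(\Delta-|r-t|)}$. The second is at most $4C_1\vartheta H/\lambda$, because
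\[
\int_\R e^{-\vartheta|h|}e^{-\lambda|r-t-h|}\,dh\le\frac4\lambda e^{-\vartheta|r-t|}.
\]
Choose $\vartheta$ with $4C_1\vartheta/\lambda\le\frac12$. Then $H\le Ce^{-\vartheta\Delta/2}$, and \eqref{point} gives $y_t^2\le Ce^{-\vartheta\Delta/2}$. This holds at every point of $I$ and $y$ is bounded, so $y_{t+r}^2\le Ce^{-\vartheta(\Delta-|r|)/2}$ for all $r$. By \eqref{lip} and \eqref{edge},
\begin{equation}\label{onI}
|P_t-p|+|Q_t-D(p)|+\dd(m_t,\bar m(p))\le Ce^{-\vartheta\Delta/4}.
\end{equation}

If the stationary price is unique, then $|F(x)|\ge\delta|x-p|$ on the bounded range of possible prices. We take $I=[0,T]$.

In general, nondegeneracy leaves finitely many stationary prices. Choose $\rho>0$ so that the intervals $[p-\rho,p+\rho]$ around them are disjoint, with $|F(x)|\ge\delta|x-p|$ on each. We may assume $T\ge1$. Call $t\in[0,T]$ bad if $P_t$ is at distance at least $\rho$ from every stationary price. Since $P$ is uniformly Lipschitz, the integral of $F(P)^2$ over $[t-\frac12,t+\frac12]\cap[0,T]$ is at least $\delta$ for each bad $t$. By (i), a maximal $1$-separated set of bad times has at most $C$ points. Let the $t_j$ be these points together with $0$ and $T$.

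The interval $I=[t_{j-1}+1,t_j-1]$ contains no bad time. So $P$ stays within $\rho$ of a single stationary price $p_j$ on $I$, and \eqref{onI} applies. If $I$ is empty, choose $p_j$ arbitrarily. On the rest of $[t_{j-1},t_j]$, the left side of \eqref{expo} is bounded by \eqref{lip} and \eqref{edge}. This proves \eqref{expo}.
\end{proof}

\begin{remark}\label{rem:twosided}
Neither this proof nor the three lemmas use that $k$ vanishes on $(-\infty,0)$. The theorem therefore holds for two-sided kernels that satisfy the rest of $(A_1)$.
\end{remark}

For the converse we need one more condition on the price. It holds for every nonzero kernel of constant sign.

\medskip\noindent\textbf{Assumption $\boldsymbol{(A_3)}$:} $\int rk(r)\,dr\ne0$.

\begin{theorem}\label{thm:cycle}
Assume $(A_1)$ and $(A_3)$, and let $0<c<c_*$. For every $\beta\in\R$ and $\bar v>0$, there are a convex fleet with parameter $c$ and $\Sigma=0$, a history, and nonconstant functions $P,Q$ of a common period $T_0$, such that $P$ and $Q$ are the price and load of a mean field equilibrium on every horizon $T\in\{T_0,2T_0,\dots\}$. In particular, $\int_0^T|\dot P_t|^2dt$ grows linearly and \eqref{integral} fails.
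\end{theorem}

For periodic functions, let $\langle\cdot,\cdot\rangle_\circ$ denote the mean of the product over a period, and let $\|\cdot\|_\circ$ be its norm.

\begin{lemma}\label{lem:res}
Assume $(A_1)$ and $(A_3)$, and let $0<c<c_*$. There is a nonconstant real periodic trigonometric polynomial $Q$ such that
\begin{equation}\label{res}
\langle cQ+k*Q,\,Q-\tau_sQ\rangle_\circ\le0\qquad\text{for all }s\in\R .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Apply Lemma~\ref{lem:res} at a level $c'\in(c,c_*)$, and scale $Q$ so that $|Q|\le\bar v$. Let $T_0$ be its period, and put $P=\beta+k*Q$ and $Z=-(cQ+P)$. With $\varepsilon=(c'-c)/(c+\|k\|_{L^1})^2$, we have
\begin{equation}\label{slack}
\langle Z,Q-\tau_sQ\rangle_\circ\ge\frac{c'-c}2\|Q-\tau_sQ\|_\circ^2\ge\frac\varepsilon2\|Z-\tau_sZ\|_\circ^2 .
\end{equation}
The price is not constant, since otherwise the left side would equal $-\frac c2\|Q-\tau_sQ\|_\circ^2$.

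\emph{The dynamics.} Let $\mathbb H$ be the Euclidean space of real trigonometric polynomials of period $T_0$ and degree at most that of $Q$, with inner product $\langle\cdot,\cdot\rangle_\circ$. This is the state space. Define $B\in\mathbb H$ and $A:\mathbb H\to\mathbb H$ by
\[
\langle B,x\rangle_\circ=x(0),\qquad Ax=x'-x(0)B .
\]
If $Ax=\zeta x$ in the complexification of $\mathbb H$, then $\re\zeta\,\|x\|_\circ^2=-|x(0)|^2$. When $\re\zeta\ge0$, this gives $x(0)=0$ and $x'=\zeta x$, so $x=0$. Hence $A$ is Hurwitz. For every $f\in\mathbb H$,
\begin{equation}\label{orbit}
\frac d{dt}\tau_tf=A\tau_tf+Bf(t).
\end{equation}
With initial state $X_0=Q\in\mathbb H$, the control $v_t=Q_t$ therefore produces the state $X_t=\tau_tQ$.

\emph{The running cost.} Let $\mathcal Z\subset\mathbb H$ be the convex hull of the compact set $\{\tau_sZ:s\in\R\}$, and define
\[
\ell(x)=\max_{\xi\in\mathcal Z}\Big\{\langle\xi,x\rangle_\circ-\frac\varepsilon2\|\xi\|_\circ^2\Big\}.
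\]
This function is convex. Its gradient is the projection of $x/\varepsilon$ onto $\mathcal Z$, which is Lipschitz. Inequality \eqref{slack} at $-s$ reads $\langle Q-\varepsilon Z,\tau_sZ-Z\rangle_\circ\le0$, so the projection of $Q/\varepsilon$ is $Z$. Shifts are isometries that preserve $\mathcal Z$. Thus $\nabla\ell(X_t)=\tau_tZ$ for all $t$.

\emph{Optimality.} The function $Y_t=\int_0^\infty e^{A^\top r}\tau_{t+r}Z\,dr$ is periodic and solves $-\dot Y_t=A^\top Y_t+\nabla\ell(X_t)$. The scalar function $\tilde Z(t)=\langle B,Y_t\rangle_\circ$ is a fixed linear functional of $\tau_tZ$, so it belongs to $\mathbb H$. By \eqref{orbit}, for $f\in\mathbb H$,
\[
\frac d{dt}\langle Y_t,\tau_tf\rangle_\circ=-\langle Z,f\rangle_\circ+\tilde Z(t)f(t).
\]
Averaging over a period gives $\langle\tilde Z,f\rangle_\circ=\langle Z,f\rangle_\circ$. Hence $\tilde Z=Z$.

Take $U=[-\bar v,\bar v]$ and $\Psi(x)=\langle Y_0,x\rangle_\circ$. If $T$ is a multiple of $T_0$, then $Y_T=\nabla\Psi$. By convexity and integration by parts, the cost of any plan $v$ at the price $P$ exceeds that of $Q$ by at least
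\[
\E\int_0^T\big(cQ_t+P_t+\tilde Z(t)\big)(v_t-Q_t)\,dt=0 .
\]
So $Q$ is a best response to $P$. With the history $Q|_{(-\infty,0)}$, it also generates $P$.
\end{proof}

Under $(A_1)$ and $(A_3)$, the two theorems and Proposition~\ref{prop:fleets} leave only $c=c_*$ undecided. All convex fleets with parameter $c$ have the turnpike property if $c>c_*$, and some such fleet cycles if $c<c_*$.

\section{The Cooperative Game}

When the agents cooperate, they minimize the mean field social cost
\[
J_{soc}(v)=\mathcal C_T(v)+\int_0^TP_tQ^v_t\,dt,\qquad P=\beta+k*Q^v .
\]
For a convex fleet a minimizer exists. Indeed, the controls form a weakly compact set, $\mathcal C_T$ is weakly lower semicontinuous, and convolution with $k$ is compact on $L^2(0,T)$. Put
\[
c_{soc}=\sup_\omega\big(-2\re G(\omega)\big).
\]
By \eqref{PR}, $c_{soc}\ge2c_*$.

\begin{theorem}\label{thm:social}
Assume $(A_1)$.
\begin{enumerate}
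\item[(i)] For a convex fleet with parameter $c>c_{soc}$, there are $\bar q\in\R$ and $C,\theta>0$ such that every social optimum satisfies
\[
|Q_t-\bar q|+|P_t-\beta-G(0)\bar q|\le C\big(e^{-\theta t}+e^{-\theta(T-t)}\big).
\]
\item[(ii)] If $0<c<c_{soc}$, there is a noiseless convex fleet with parameter $c$ for which every social optimum satisfies $\int_0^T|\dot P_t|^2dt\ge\delta T-C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Differentiate along the segment from a social optimum to any other plan, using the convexity of $\mathcal C_T$. This shows that the optimum is a best response to the marginal price
\[
P_t+\int_t^Tk(r-t)Q_r\,dr=\beta+(\tilde k*Q)(t),\qquad\tilde k(r)=k(r)+k(-r).
\]
It is thus an equilibrium for the kernel $\tilde k$, whose transform is $2\re G$. By \eqref{PR}, $c_*(\tilde k)\le c_{soc}<c$.

Apply \eqref{coco} to two constant prices, divide by $T$, and let $T\to\infty$. It follows that $D$ is nonincreasing and $1/c$-Lipschitz. The difference quotients of $p-\beta-2G(0)D(p)$ are then at least $1-c_{soc}/c>0$. So $\tilde k$ has a unique stationary price $\tilde p$, and it is nondegenerate. Theorem~\ref{thm:turnpike}(ii) and Remark~\ref{rem:twosided} give the bound for $Q$, with $\bar q=D(\tilde p)$. The bound for $P$ follows from \eqref{price}.

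(ii) Choose $\omega_0>0$ with $c+2\re G(\omega_0)<0$. Let
\[
h(\zeta)=\frac{M(\zeta^2+\omega_0^2)}{(\zeta+1)^3}=\xi^\top(\zeta-A)^{-1}B,\qquad j(\omega)=c+2\re G(\omega)+|h(i\omega)|^2,
\]
where $(A,B,\xi)$ is a minimal realization and $M>0$ is so large that $j(0)>0$. Take $U=[-\bar v,\bar v]$, $X_0=0$, $\Sigma=0$, $\Psi=0$ and
\[
\ell(x)=\tfrac12(\xi^\top x)^2-\beta\,\xi^\top x/h(0).
\]
By strict convexity and Jensen's inequality, an optimum is deterministic. Extend a deterministic plan $v$ by zero outside $[0,T]$. The linear part of $\ell$ cancels $\beta\int v$ up to $O(1)$. The history and the tails after $T$ also contribute $O(1)$. By Plancherel's theorem,
\[
J_{soc}(v)=\frac1{4\pi}\int j|\hat v|^2d\omega+O(1),\qquad\int_0^T|\dot P_t|^2dt=\frac1{2\pi}\int\omega^2|G|^2|\hat v|^2d\omega+O(1).
\]
Where $j<0$, both $|\omega|$ and $|G|$ are bounded away from zero. Thus $j\ge-C\omega^2|G|^2$, and $J_{soc}(v)\ge-C\int_0^T|\dot P_t|^2dt-C$. On the other hand, the plan $\bar v\cos\omega_0t$ costs $\frac14\bar v^2j(\omega_0)T+O(1)$, and $j(\omega_0)<0$. Comparing an optimum with this plan gives the claim.
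\end{proof}

\section{Examples}

We begin with a class of prices for which the elasticity is irrelevant. The condition is a form of the Popov criterion; compare the counterclockwise systems of \citet{A06}.

\begin{proposition}\label{prop:popov}
Assume $(A_1)$. If $\Lambda$ has no zero on $[0,\infty)$, then $c_*=0$. This holds whenever $k$ is strictly monotone on $(0,\infty)$.
\end{proposition}

Since $\mathcal E$ is always finite, we obtain the following. The case $\kappa=0$ is covered by \eqref{PR}.

\begin{corollary}\label{cor:sticky}
For the sticky price \eqref{sticky}, with any $\alpha>0$ and $\kappa\in\R$, Theorem~\ref{thm:turnpike} applies to every fleet that satisfies $(A_2)$.
\end{corollary}

This range includes strongly non-monotone games. If $D$ is not constant and $\kappa$ is sufficiently negative, there are at least three stationary prices for an interval of values of $\beta$.

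Stickiness is essential here. For the instantaneous price $P=\beta-Q$ and $c<1$, the load $Q_t=\bar v\cos t$ and the function $Z=-(cQ+P)$ satisfy
\[
\langle Z,Q-\tau_sQ\rangle_\circ=\frac{\|Z-\tau_sZ\|_\circ^2}{2(1-c)} .
\]
The construction in the proof of Theorem~\ref{thm:cycle} then gives a cycling fleet. Any finite adjustment speed $\alpha$ removes all such cycles.

For the price of \citet{BLW25}, we have $\re G=-\alpha^2/(\alpha^2+\omega^2)$. Hence $c_*=0$ and $c_{soc}=2$, which is the constant in their coercivity assumption $(c-2)\eta>\alpha^2$. For each $c<2$, there is a fleet whose social optima keep oscillating while all its equilibria have the turnpike property.

Next, consider a price that rises with demand but is published with a delay $d>0$, so that $G(\omega)=\alpha e^{-i\omega d}/(\alpha+i\omega)$. Let $\omega_d>0$ solve $\omega d+\arctan(\omega/\alpha)=\pi$. Then $G(\omega_d)$ is real and negative, and \eqref{ZF} at $\omega_d$ gives
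\[
c_*\ge\frac\alpha{\sqrt{\alpha^2+\omega_d^2}}>0 .
\]
Assumption $(A_3)$ holds, so every positive delay makes some convex fleet cycle.

Our last example shows that linear-quadratic models can miss the cycles entirely. Let
\[
G(\omega)=\left(\frac{0.1+i\omega}{2-\omega^2+0.1i\omega}\right)^2=\left(\frac{0.2+i\omega(1.99-\omega^2)}{(2-\omega^2)^2+0.01\omega^2}\right)^2 .
\]
Assumptions $(A_1)$ and $(A_3)$ hold, and $G$ never takes a value in $(-\infty,0]$. For a convex fleet with quadratic $\ell$ and no active rate limit, each nonzero frequency of a periodic solution of the equilibrium equations satisfies
\[
c+G(\omega)+B^\top(-i\omega-A^\top)^{-1}\nabla^2\ell\,(i\omega-A)^{-1}B=0 .
\]
The last term is nonnegative, so no such solution exists for any $c>0$.

Nevertheless, $c_*\ge\frac12$. Write $\frac12+G(1)=-a_1+ib_1$ and $\frac12+G(2)=-a_2-ib_2$, so that
\[
(a_1,b_1,a_2,b_2)\approx(0.4216,\ 0.3882,\ 0.4877,\ 0.0985).
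\]
With $\nu=b_1/(2b_2)$, we have for all $s$
\begin{align*}
&\re\big[(1-e^{-is})(\tfrac12+G(1))\big]+\nu\re\big[(1-e^{-2is})(\tfrac12+G(2))\big]\\
&\qquad=-(1-\cos s)(a_1+b_1\sin s)-\nu a_2(1-\cos2s)\le0 .
\end{align*}
Integrating against any $\mu$ shows that \eqref{ZF} fails at level $\frac12$. By Theorem~\ref{thm:cycle}, some convex fleet cycles for every $c<\frac12$.

\section{Conclusion}

For fleets with bounded rates and fading memory, a Zames--Falb multiplier for the price filter gives a turnpike estimate for all equilibria. If the filter has nonzero first moment, no smaller threshold works for all convex fleets. The sticky price passes the test at every elasticity, while cooperation is governed by the stricter positive real condition. We have not treated the critical values $c=c_*$ and $c=c_{soc}$, several coupled prices, or the construction of cycles with nondegenerate noise.

\appendix
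\section{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $V_n(z)$ be the optimal cost on $[-n,n]$ at the price $p+z$, and let $Q_n[z]$ be the load of a best response. Using that response at another price gives
\[
V_n(z')\le V_n(z)+\langle Q_n[z],z'-z\rangle .
\]
Thus $V_n$ is concave with supergradient $Q_n$, and $V_n(z)-V_n(0)=\int_0^1\langle Q_n[\vartheta z],z\rangle\,d\vartheta$. Define $\Phi(z)=\int_0^1\langle\mathcal N(\vartheta z),z\rangle\,d\vartheta$. By bounded convergence, $V_n(z)-V_n(0)\to\Phi(z)+D(p)\int z$ for $z\in C_c(\R)$. Hence
\begin{equation}\label{concave}
\Phi(z')\le\Phi(z)+\langle\mathcal Nz,z'-z\rangle .
\end{equation}
The map $\mathcal N$ is $1/c$-Lipschitz and commutes with shifts. So $\mathcal N$, $\Phi$ and \eqref{concave} extend to $L^2(\R)$. There $\Phi$ is concave and shift invariant, with gradient $\mathcal N$. The Lipschitz bound gives
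\[
\Phi(z'')\ge\Phi(z')+\langle\mathcal Nz',z''-z'\rangle-\frac1{2c}\|z''-z'\|^2 .
\]
Take $z''=z'+c(\mathcal Nz'-\mathcal Nz)$, and bound $\Phi(z'')$ from above by \eqref{concave} at $z$. This yields the standard inequality
\[
\Phi(z')\le\Phi(z)+\langle\mathcal Nz,z'-z\rangle-\frac c2\|\mathcal Nz'-\mathcal Nz\|^2 .
\]
Apply it to the pair $(\tau_sz,z)$ in place of $(z,z')$. The values of $\Phi$ cancel, and
\[
0\le\langle\tau_sq,z-\tau_sz\rangle-\frac c2\|q-\tau_sq\|^2=-\langle z+cq,q-\tau_sq\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Let $[q]^2=\frac1{2\pi}\int\frac{\omega^2}{1+\omega^2}|\hat q|^2d\omega$. Since $|1-e^{i\omega s}|\le\min\{2,|\omega s|\}$,
\begin{equation}\label{shiftnorm}
\|q-\tau_sq\|\le C(1+|s|)[q]\qquad\text{for all }q\in L^2(\R).
\end{equation}
Choose $c>c_*$ with $c\mathcal E\le1$, and a multiplier $\mu$ at level $c$. By Plancherel's theorem, \eqref{ZF} and Lemma~\ref{lem:shift},
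\[
\delta[q]^2\le\int\langle cq+k*q,q-\tau_sq\rangle\,\mu(ds)\le-\int\langle f,q-\tau_sq\rangle\,\mu(ds)\le C\|f\|\,[q].
\]
Hence $[q]\le C\|f\|$, and also $[z]=[k*q+f]\le C\|f\|$. By \eqref{Gbound},
\[
\|dk*q\|+\|k*q-G(0)q\|\le C\|f\| .
\]
Next, apply \eqref{lip} at time $t$ to $p+z$ and to the constant price $p+z_t$, and integrate in $t$. By \eqref{shiftnorm},
\[
\|\D[p+z]-D(p+z)\|^2+\|\dd(\M[p+z],\bar m(p+z))\|^2\le\int\|\tau_rz-z\|^2\gamma(dr)\le C[z]^2 .
\]
Finally, $F(p)=0$ gives
\[
F(p+z)=f+\big(k*q-G(0)q\big)+G(0)\big(\D[p+z]-D(p+z)\big),
\]
and each term has been estimated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\mathcal Ky=k*\mathcal Ny$, so that $\mathcal K0=0$. By the Cauchy--Schwarz inequality and \eqref{lip},
\[
|\mathcal Ky(t)-\mathcal Ky'(t)|^2\le C\int e^{-\lambda|t-r|}|y_r-y'_r|^2dr .
\]
This gives \eqref{point}. For \eqref{cut}, let $w(r)=e^{-\lambda|r-a|}+e^{-\lambda|r-b|}$.

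On $[a,b]$ we have $z-\mathcal Kz=g+(z-y)+(\mathcal Ky-\mathcal Kz)$. The function $y-z$ is bounded by $|y|$ and vanishes on $(a+1,b-1)$. For $r$ outside that interval,
\[
1_{[a,b]}(r)+\int_a^be^{-\lambda|t-r|}dt\le Cw(r).
\]
Outside $[a,b]$ we have $z-\mathcal Kz=-\mathcal Kz$. The function $z$ is bounded by $|y|$ and supported in $[a,b]$. For $r\in[a,b]$, we have $\int_{\R\setminus[a,b]}e^{-\lambda|t-r|}dt\le Cw(r)$. Adding the two contributions gives \eqref{cut}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $\N=\{1,2,\dots\}$. Define
\[
K_c(s,\omega)=\frac{\re[(1-e^{-i\omega s})(c+G(\omega))]}{\omega^2}=(c+\re G(\omega))\frac{1-\cos\omega s}{\omega^2}+\Lambda(\omega)\frac{\sin\omega s}\omega,
\]
extended continuously to $\omega=0$. For a finite positive measure $S$ on $[0,\infty)$, let $\varphi_S(s)=\int K_c(s,\omega)S(d\omega)$. The function $\partial_s^2K_c=\re[e^{-i\omega s}(c+G)]$ is bounded and continuous. So $\varphi_S\in C^2$, with $\varphi_S(0)=0$ and $\varphi_S'(0)=\int\Lambda\,dS$. Weak convergence of the measures implies convergence of these functions in $C^2_{loc}$.

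Suppose that $S=\sum_jS_j\delta_{\omega_j}$ is a nonzero finite sum with distinct $\omega_j\in\eta\N$, for some $\eta>0$. Then $\varphi_S$ is the left side of \eqref{res} for
\[
Q_t=\sum_j\sqrt{2S_j}\,\omega_j^{-1}\cos\omega_jt .
\]
It suffices to find such a measure with $\varphi_S\le0$.

\emph{Step 1: separation.} Fix $c_1\in(c,c_*)$. For a probability density $\mu\in C_c(\R)$, the function
\[
\omega\mapsto(1+\omega^2)\int K_{c_1}(s,\omega)\mu(s)\,ds
\]
is continuous on $[0,\infty]$, with value $c_1$ at $\infty$. These functions form a convex set. None is strictly positive, since there is no multiplier at level $c_1$. By the Hahn--Banach theorem, some probability measure $S^\circ$ on $[0,\infty]$ gives each of them a nonpositive integral. The function $(1+\omega^2)K_{c_1}$ is bounded for bounded $s$. Letting $\mu$ tend to $\delta_s$ therefore gives
\[
c_1S^\circ(\{\infty\})+\int_{[0,\infty)}(1+\omega^2)K_{c_1}(s,\omega)\,S^\circ(d\omega)\le0\qquad\text{for all }s .
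\]
At $s=0$ this shows that $S^\circ(\{\infty\})=0$. Put $S=(1+\omega^2)S^\circ$. Adding the inequalities at $s$ and $-s$, we get
\begin{equation}\label{even}
\int(c_1+\re G)\frac{1-\cos\omega s}{\omega^2}\,dS\le0 .
\end{equation}
For large $\omega$ we have $c_1+\re G\ge c_1/2$. Divide \eqref{even} by $s^2$, let $s\to0$, and apply Fatou's lemma on that range. It follows that $S$ is finite. The function $\varphi=\varphi_S$ then satisfies
\begin{equation}\label{strict}
\varphi(s)\le-(c_1-c)\int\frac{1-\cos\omega s}{\omega^2}\,dS,\qquad\varphi'(0)=0,\qquad\varphi''(0)<0 .
\end{equation}

Suppose that $\Lambda=0$ $S$-almost everywhere. Since $\varphi''(0)<0$, some $\omega_0$ has $\Lambda(\omega_0)=0$ and $c+\re G(\omega_0)<0$. By $(A_3)$, $\omega_0>0$, and $\delta_{\omega_0}$ is the required measure.

Otherwise, $\int\Lambda\,dS=0$ shows that $\Lambda$ takes both signs. Fix $\omega_\pm>0$ with $\pm\Lambda(\omega_\pm)>0$. If $S$ is carried by some $\eta\N$, choose them among its atoms.

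\emph{Step 2: correction of an approximate solution.} We claim that there is a constant $C_0$, depending only on $\omega_\pm$, $c$ and $k$, with the following property. It suffices to find $L>0$ and finitely supported measures $S_n$ on sets $\eta_n\N$, with $\dist(\omega_\pm,\eta_n\N)\to0$, such that
\begin{enumerate}
\item[(a)] $\varphi_{S_n}\to\tilde\varphi$ in $C^2[-L,L]$, where $\tilde\varphi'(0)=0$, $\tilde\varphi''(0)<0$, and $\tilde\varphi(s)<0$ for $0<|s|\le L$;
\item[(b)] $\varphi_{S_n}(s)\le-C_0|\varphi_{S_n}'(0)|$ for $L<|s|\le\pi/\eta_n$ and all large $n$.
\end{enumerate}
To see this, add to $S_n$ an atom at the point of $\eta_n\N$ nearest to $\omega_+$ or $\omega_-$. Choose the point and the mass so that the derivative at $0$ becomes zero. This changes $\varphi_{S_n}$ by at most $C_0|\varphi_{S_n}'(0)|$ in $C_b^2(\R)$, which defines $C_0$. By (a), the change tends to zero. For large $n$ the new function is nonpositive on $[-L,L]$ and has negative second derivative at $0$. By (b), it is nonpositive on the rest of a period. This proves the claim.

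We now construct $S_n$ in three cases.

\emph{Step 3: $S$ is carried by some $\eta\N$.} Take the largest such $\eta$. By \eqref{strict}, $\varphi(s)<0$ for $0<|s|\le\pi/\eta$. We take $\eta_n=\eta$, $L=\pi/\eta$ and $S_n=S|_{[0,n]}$. Condition (b) is empty.

In the two remaining cases $S$ is carried by no $\eta\N$, so \eqref{strict} gives $\varphi(s)<0$ for all $s\ne0$.

\emph{Step 4: $c+G(0)<0$.} By $(A_3)$, one of $\omega_\pm$, say $\omega'$, satisfies $\Lambda(\omega')\Lambda(0)<0$. Let
\[
\Xi=\delta_0+|\Lambda(0)/\Lambda(\omega')|\,\delta_{\omega'} .
\]
Then $\varphi_\Xi'(0)=0$, and $\varphi_\Xi(s)\to-\infty$ as $|s|\to\infty$. For small $\vartheta>0$ and $\tilde S=S+\vartheta\Xi$, the function $\tilde\varphi=\varphi_{\tilde S}$ thus has the properties in (a) for every $L$.

Let $\eta_n=1/n$, and let $S_n$ be the image of $\tilde S|_{[0,n]}$ under $\omega\mapsto(\lfloor n\omega\rfloor+1)/n$. Then $S_n\to\tilde S$ weakly, which gives (a). Also $S_n(\{1/n\})\ge\vartheta$, and $c+\re G\le-\delta$ on a fixed neighborhood of $0$. For large $n$ and $|s|\le\pi n$, the formula for $K_c$ gives
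\[
\varphi_{S_n}(s)\le-\delta\vartheta n^2\big(1-\cos(s/n)\big)+C|s|+C\le-\frac{2\delta\vartheta}{\pi^2}s^2+C|s|+C .
\]
So (b) holds for large $L$.

\emph{Step 5: $c+G(0)\ge0$.} Now $c_1+\re G\ge\delta$ near $0$. By \eqref{even}, $\int\omega^{-2}(1-\cos\omega s)\,dS$ is bounded in $s$. Averaging over long intervals of $s$ and applying Fatou's lemma, we find that $S(\{0\})=0$ and $\int\omega^{-2}dS<\infty$. Let
\[
\rho(s)=\int\frac{\cos\omega s}{\omega^2}\,dS,\qquad(\Gamma f)(s)=cf(s)+\int k(r)f(s+r)\,dr .
\]
Then $\rho\in C_b^2(\R)$ and $\varphi(s)=\Gamma\rho(0)-\Gamma\rho(s)$. Thus $\Gamma\rho(s)\ge\Gamma\rho(0)$. Averaging \eqref{strict} in $s$ gives $\Gamma\rho(0)\le-(c_1-c)\rho(0)<0$.

Let $w_n(s)=e^{-s^2/n^2}$ and $\eta_n=\pi/n^2$, and let $\rho_n(s)=\sum_{j\in\mathbb Z}(\rho w_n)(s+2jn^2)$. The function $\rho w_n$ is even, integrable and positive definite, and $\rho_n$ is $C^2$. Hence
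\[
\rho_n(s)=\sum_{j\ge0}a_j\cos(j\eta_ns),\qquad a_j\ge0,\qquad\sum j^2a_j<\infty .
\]
Let $S_n=\sum_{1\le j\le J}a_j(j\eta_n)^2\delta_{j\eta_n}$, with $J$ so large that $\varphi_{S_n}$ is within $e^{-n}$ of $\Gamma\rho_n(0)-\Gamma\rho_n$ in $C_b^2(\R)$. For large $n$, the function $\Gamma(\rho w_n)$ and its first two derivatives are bounded by $Ce^{-|s|/n}$. Its periodization is $\Gamma\rho_n$, so
\[
\varphi_{S_n}=\Gamma(\rho w_n)(0)-\Gamma(\rho w_n)+O(e^{-n})\qquad\text{in }C^2[-n^2,n^2].
\]
This gives (a), with $\tilde\varphi=\varphi$ and any $L$. Since $\varphi'(0)=0$ and $|(\rho w_n-\rho)'(r)|\le C(1+r^2)/n^2$, it also gives $|\varphi_{S_n}'(0)|\le C/n^2$.

The bound $|w_n'(s)|\le2\min\{|s|,n\}/n^2$ implies
\[
|\Gamma(\rho w_n)(s)-w_n(s)\Gamma\rho(s)|\le C\big(1+\min\{|s|,n\}\big)/n^2 .
\]
For $1\le|s|\le n^2$ and $u=\min\{|s|,n\}$, we conclude that
\[
\varphi_{S_n}(s)\le\big(1-w_n(s)\big)\Gamma\rho(0)+\frac{Cu}{n^2}\le\frac1{n^2}\Big(-\frac12|\Gamma\rho(0)|u^2+Cu\Big).
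\]
So (b) holds if $L$ is large and $n\ge L$.
\end{proof}

\section{Proofs of Auxiliary Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:fleets}]
To check $(A_2)$, translate both problems so that $t=t'=0$. We write $\Delta$ for the difference between their solutions.

\emph{Convex fleets.} The cost is $c$-strongly convex in the control. Its unique minimizer is
\begin{equation}\label{PMP}
v_r=\operatorname{proj}_U\Big(-\frac{P_r+B^\top Y_r}c\Big),\qquad dY_r=-\big(A^\top Y_r+\nabla\ell(X_r)\big)dr+dM_r,
\end{equation}
where $M$ is a martingale and $Y=\nabla\Psi(X)$ at the final time. The mean load is therefore continuous. Strong convexity and Jensen's inequality give \eqref{coco}, and Fatou's lemma then gives $\mathcal E\le1/c$.

Choose $\lambda_0>0$ with $|e^{Ar}|\le Ce^{-2\lambda_0r}$ for $r\ge0$. Since $v$ is bounded, $\E|X_r|^2+\E|Y_r|^2\le C$. Drive both problems by increments of the same Brownian motion, with independent initial states. Then \eqref{PMP} holds in the joint filtration. Put
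\[
\nu(r)=\E|\Delta v_r|^2,\qquad x(r)=\E|\Delta X_r|^2+\E|\Delta Y_r|^2 .
\]
Solving for $\Delta X$ forward from $-h$ and for $\Delta Y$ backward from $h$ gives
\begin{equation}\label{xy}
x(r)\le Ce^{-2\lambda_0(h-|r|)}+C\int_{-h}^he^{-2\lambda_0|r-r'|}\nu(r')\,dr',\qquad|r|\le h .
\end{equation}
By the monotonicity of $\nabla\ell$ and the variational inequality for the projection in \eqref{PMP},
\[
\frac d{dr}\E[\Delta Y_r\cdot\Delta X_r]\le\E[\Delta v_r\,B^\top\Delta Y_r]\le-\frac c2\nu(r)+\frac1{2c}|\Delta P_r|^2 .
\]
Multiply by $w(r)=e^{-\lambda_1|r|}$, with $0<\lambda_1\le\lambda_0$, and integrate by parts over $[-h,h]$:
\[
c\int w\nu\le\frac1c\int w|\Delta P|^2+\lambda_1\int wx+Ce^{-\lambda_1h}.
\]
By \eqref{xy}, both $\int wx$ and $x(0)$ are at most $C\int w\nu+Ce^{-\lambda_1h}$, with $C$ independent of $\lambda_1$. For small $\lambda_1$ we obtain
\[
x(0)\le C\int w|\Delta P|^2+Ce^{-\lambda_1h}.
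\]
Also $\nu(0)\le C(|\Delta P_0|^2+x(0))$ by \eqref{PMP}. So $(A_2)$ holds with $\gamma=C\delta_0+Cw(r)\,dr$ and $\lambda=\lambda_1/2$.

\emph{Diffusive fleets.} All drifts below are bounded by a constant that does not depend on the price. The transition operators $\mathsf T_{r,r'}$ of a diffusion on $\mathbb T^n$ with such a measurable drift and volatility $\sigma$ satisfy the standard estimates
\begin{gather*}
\operatorname{osc}\mathsf T_{r,r'}\phi\le Ce^{-\lambda_0(r'-r)}\|\phi\|_\infty,\qquad\|\nabla\mathsf T_{r,r'}\phi\|_\infty\le Ce^{-\lambda_0(r'-r)}\|\nabla\phi\|_\infty,\\
\|\nabla\mathsf T_{r,r'}\phi\|_\infty\le\varrho(r'-r)\|\phi\|_\infty,\qquad\varrho(r)=Cr^{-1/2}e^{-\lambda_0r},
\end{gather*}
for some $\lambda_0>0$. For $r'-r\le1$ they follow from Duhamel's formula for the heat semigroup and Gr\"onwall's lemma. For longer times one also uses the positive lower bound on the transition density over a unit time \citep{Ar67}, which contracts the oscillation.

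The Hamiltonian is a minimum over the compact set $U$, so it is globally Lipschitz in the gradient and the price. The HJB equation has a strong solution $V$ with continuous spatial gradient. By verification and strict convexity in $u$, every best response uses the feedback
\[
\hat u=\operatorname{proj}_U(-b_1^\top\nabla V-Pq_1),
\]
and its mean load is continuous. The function $V$ solves a linear equation with bounded drift and a source bounded by $C_R$. Hence $\|\nabla V\|_\infty\le C_R$. The difference $\Delta V$ solves a linear equation with bounded drift and a source bounded by $C|\Delta P_r|$. Therefore $\nu(r)=\|\Delta\hat u(r,\cdot)\|_\infty$ satisfies
\[
\nu(r)\le C|\Delta P_r|+C\int_r^h\varrho(r'-r)|\Delta P_{r'}|\,dr'+C_Re^{-\lambda_0(h-r)}.
\]
Let $\mathsf T$ belong to the first optimal drift. Applying It\^o's formula to $\mathsf T_{r,0}\phi$ along the second optimal process, with $|\phi|\le1$, gives
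\[
\dd(m_0,m'_0)\le Ce^{-\lambda_0h}+C\int_{-h}^0\varrho(-r)\nu(r)\,dr .
\]
Finally, $|\Delta Q_0|\le C(\nu(0)+\dd(m_0,m'_0))$. Together these bounds give
\[
|\Delta Q_0|+\dd(m_0,m'_0)\le\int_{[-h,h]}|\Delta P_r|\,\gamma_0(dr)+C_Re^{-\lambda_0h},
\]
where $\gamma_0$ is a finite measure with an exponential moment, independent of $R$. The Cauchy--Schwarz inequality yields $(A_2)$.

\emph{Existence.} On a fixed horizon, the best response load is continuous from $C[0,T]$ to $L^2(0,T)$. For convex fleets this follows from \eqref{coco}. For diffusive fleets it follows from the estimates above taken over $[0,T]$, where the boundary terms vanish. The prices \eqref{price} lie in a compact convex subset of $C[0,T]$, so Schauder's theorem gives an equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:popov}]
Fix $c>0$. Let $\mu$ be the law of $b$ times a standard exponential variable, where $b$ has the sign of $\Lambda$. Then $\hat\mu=1/(1+ib\omega)$, and
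\[
\re\big[(1-\hat\mu)(c+G)\big]=\frac{\omega^2}{1+b^2\omega^2}\Big(b^2(c+\re G)+b\Lambda\Big).
\]
Choose $\Omega$ with $c+\re G\ge c/2$ for $\omega\ge\Omega$. On that range the last factor is at least $b^2c/2$. On $[0,\Omega]$, $|\Lambda|$ has a positive minimum, so the factor has a positive lower bound when $|b|$ is small. Thus \eqref{ZF} holds at every level $c>0$.

For the last claim, integration by parts gives
\[
\Lambda(\omega)=-\int_{(0,\infty)}\frac{1-\cos\omega r}{\omega^2}\,dk(r),
\]
with integrand $r^2/2$ at $\omega=0$. This is nonzero when $k$ is strictly monotone on $(0,\infty)$.
\end{proof}

\end{document}
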